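\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ev}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Conformal online aggregation against every valid merging rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $K$ black-box models each report a prediction set in every round, and that we only know how often each model errs. How small can a merged set be, if it must have a prescribed coverage? Conformal online model aggregation (COMA) answers this question relative to the best single model. Its guarantees lose a factor of two in both miscoverage and size, and they assume a negative correlation between errors and weights. We show that one can instead compete with \emph{all} valid merging rules at once. Our method, least favorable voting (LFV), is an online weighted vote. On every stream of sets, its total expected size is at most that of any rule whose coverage follows from the error rates of the inputs, up to an arbitrarily small additive term per round. The competing rule need not be a vote, and it may know the whole stream in advance. The price is a factor $1+O(\eps)$ in the error rates and two factors of order $\eps^{-1}$ times a logarithm in the additive slack of the coverage guarantees. We prove that both slack factors are necessary. LFV needs no correlation assumption, and it needs no labels when the models run adaptive conformal inference. Its sets can be exponentially smaller, in $K$, than those of COMA or of any selection rule. The method works by constructing, online, a least favorable distribution of the labels.
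\end{abstract}

\section{Introduction}
\label{sec:intro}
Conformal prediction \citep{vovk2005} and its adaptive versions \citep{gibbs2021} let any model report sets with a controlled error rate. A user with several models therefore receives several valid sets for the same label, and has to turn them into one. In a decentralized system, the sets may be all that this user sees.

\citet{gasparin2024a} formulated the online version of this problem and proposed COMA, a majority vote whose weights favor models with small sets. If each input has miscoverage $\alpha$, and errors and weights are negatively correlated, COMA has miscoverage at most $2\alpha$. Its total size is at most twice that of the best model, plus a regret term.

The best model is, however, a weak benchmark for aggregation. Different models rule out different labels, so a good vote can be far smaller than each of its inputs. The natural benchmark is the smallest output of \emph{any} procedure that merges the given sets and retains coverage. This benchmark depends on how the sets overlap and on how the overlaps drift. It ranges over arbitrary procedures, chosen with hindsight.

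We show that a simple online vote attains this benchmark, after a relaxation of the coverage requirements that we quantify from both sides. In each round the aggregator constructs a \emph{virtual} label distribution, spread uniformly over the labels with the most votes, and updates its weights as if the label had been drawn from it. The update has two effects. The real labels cannot be much harder to cover than the virtual ones, which gives coverage. The virtual labels also respect the error rates of all the models, so every valid rule has to cover them too. Since the vote is the most economical way of covering the virtual labels, this gives optimal size.

\subsection{Related work}
Voting among conformal sets appears in \citet{cherubin2019} and \citet{solari2022}. Weights, general thresholds and randomization are studied by \citet{gasparin2024b}, and \citet{huang2026} obtains nominal coverage with a size close to that of the smallest input. For exchangeable data, selection among models is treated by \citet{yang2025} and \citet{liang2024}. In the online setting, \citet{hajihashemi2024} select among models using the labels. \citet{hegazy2025} combine the weights of COMA with a selection step that is optimal among stable selection rules. \citet{srinivas2025} competes with the best fixed interval on arbitrary sequences. To our knowledge, no earlier online method is guaranteed to match all valid merging rules.

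Coverage can also be viewed as a budget of errors. \citet{braverman2025,braverman2026} compete with $F$ given strategies whose spending stays close to a schedule, and the second paper obtains the optimal regret. Those bounds are additive, scale with the range of the rewards and with $\sqrt{\ln F}$, and require the spending to be observed. In our problem the errors may never be observed, the competitors do not form a given list, and their sizes may be exponentially smaller than the range.

Several of our tools are known. Least favorable distributions were used to build confidence sets of minimax expected size by \citet{evans2005} and \citet{schafer2009}. The optimality of density level sets is the Neyman--Pearson lemma; see \citet{sadinle2019}. Duality describes admissible offline merging of p-values in \citet{vovk2022}. Multiplicative updates with a small additive term go back to \citet{herbster1998}, and were used with movement costs by \citet{blum2000}. Reading a dual certificate off the logarithms of the weights, at a cost of order $\eps^{-1}\ln(K/\eps)$, is an idea from competitive analysis \citep{buchbinder2014,bhattacharya2023}. Our backlogs are the virtual queues of \citet{neely2010}.

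\subsection{Summary of contributions}
\begin{itemize}
\item Theorem~\ref{th:main}, our main result, shows that LFV has coverage on every time window and matches the size of every valid rule on every stream. It also exhibits one label distribution, consistent with the relaxed error rates, under which no method at all does better.
\item Section~\ref{sec:shift} derives consequences. LFV matches the best model, and the best slowly changing sequence of models, at miscoverage $(1+O(\eps))\alpha$. At miscoverage $(1+O(\eps))2\alpha$ it matches the best randomized weighted majority vote. We also show that the two factors of two in COMA are the price of a deterministic output.
\item Theorems~\ref{th:low1} and~\ref{th:low2} show that the two slack factors in Theorem~\ref{th:main} are optimal, up to constants and the arguments of the logarithms.
\end{itemize}

\paragraph{Paper outline.}
Section~\ref{sec:setup} defines the benchmark. Section~\ref{sec:vote} studies a single round, and Section~\ref{sec:lfv} presents the algorithm and its analysis. Applications are in Section~\ref{sec:shift} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses limitations.

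\section{Problem setup}
\label{sec:setup}
The label space $\Y$ carries a measure $\mu$, such as counting or Lebesgue measure, with $D:=\mu(\Y)\in(0,\infty)$. Our main theorem depends on $D$ only through $\ln D$. In round $t\in[T]:=\{1,\dots,T\}$, the models report measurable sets $\setc_1^{(t)},\dots,\setc_K^{(t)}$, and the aggregator outputs a possibly random set for the label $y^{(t)}$. We write $\phi_k^{(t)}(y):=\ind\{y\notin\setc_k^{(t)}\}$.

We describe a random set by its \emph{inclusion function} $f:\Y\to[0,1]$, where $f(y)$ is the probability that the set contains $y$. Every measurable $f$ arises in this way, from the set $\{f>U\}$ with $U$ uniform on $[0,1]$. The expected size, and the miscoverage under a label distribution $P$, are
\[
\ell(f):=\int f\,d\mu,\qquad \err(f,P):=\int(1-f)\,dP .
\]

A \emph{window} is a set of consecutive rounds. For real sequences $x,r$ and a \emph{slack} $B\ge0$, we write
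\[
x\preceq_B r\qquad\text{if}\qquad \sum_{t\in I}x^{(t)}\le\sum_{t\in I}r^{(t)}+B\quad\text{for every window } I\subseteq[T].
\]
A number in place of $r$ denotes a constant sequence. The \emph{backlog} of $x$ over $r$ is defined by $Z^{(1)}=0$ and $Z^{(t+1)}=(Z^{(t)}+x^{(t)}-r^{(t)})_+$. Thus $Z^{(t+1)}$ is the largest sum of $x-r$ over a possibly empty window ending at $t$, and $x\preceq_Br$ implies
\begin{equation}\label{eq:backlog}
0\le Z^{(t)}\le B,\qquad x^{(t)}-r^{(t)}\le Z^{(t+1)}-Z^{(t)}.
\end{equation}

What the aggregator knows about the errors is expressed by \emph{allowances} $a_k^{(t)}\in[0,1]$, revealed by the end of round $t$. The sets and allowances together form the \emph{stream}. A \emph{scenario} is a sequence $P=(P^{(t)})$ of distributions on $\Y$. For a given stream, put
\[
e_k^{(t)}(P):=\int\phi_k^{(t)}\,dP^{(t)},\qquad \Pc(a,B):=\big\{P:\ e_k(P)\preceq_B a_k\text{ for all }k\in[K]\big\}.
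\]

\begin{assumption}\label{ass}
The realized labels, viewed as point masses, form a scenario in $\Pc(a,B)$, for a known $B\ge1$.
\end{assumption}

This assumption places no restriction on the dependence between the models. It holds in the following three settings.
\begin{itemize}
\item \emph{Adaptive conformal inference, with no labels at the aggregator.} Each model updates its level by $\alpha_k^{(t+1)}=\alpha_k^{(t)}+\tau(\alpha-\phi_k^{(t)}(y^{(t)}))$, and this level stays in $[-\tau,1+\tau]$ \citep[Lemma 4.1]{gibbs2021}. Summing over a window gives the assumption on every data sequence, with $a\equiv\alpha$ and $B=2+1/\tau$.
\item \emph{Exchangeable data, with no labels at the aggregator.} The errors of an online conformal predictor are dominated by independent Bernoulli$(\alpha)$ variables \citep{vovk2005}. The maximal Chernoff bound with parameter $\eps\le1$, applied to each model and starting time, gives the assumption with probability $1-\zeta$, for $a\equiv(1+\eps)\alpha$ and $B=\eps^{-1}\ln(KT/\zeta)$.
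\item \emph{Arbitrary models, with labels delayed by $\Delta\ge0$ rounds.} Take $a_k^{(t)}=\phi_k^{(t-\Delta)}(y^{(t-\Delta)})$ for $t>\Delta$, and zero before. The assumption always holds with $B=\max(\Delta,1)$.
\end{itemize}

A \emph{rule} is any sequence $g=(g^{(t)})$ of inclusion functions. We write $\err(g,P)$ for the sequence $\err(g^{(t)},P^{(t)})$. The benchmark at miscoverage level $\beta$ and slack $S$ is
\begin{equation}\label{eq:opt}
\OPT(a,B;\beta,S):=\inf\Big\{\sum_{t=1}^T\ell(g^{(t)}):\ \err(g,P)\preceq_S\beta\ \text{ for all }P\in\Pc(a,B)\Big\}.
\end{equation}
We call the rules in this infimum \emph{valid}: their coverage is a consequence of the error rates of the models. The infimum is taken separately for each stream, so these rules may depend arbitrarily on past and future sets.

\section{Weighted votes and least favorable labels}
\label{sec:vote}
We first consider a single round and drop the index $t$. Fix weights $w_1,\dots,w_K>0$, which need not sum to one, and a \emph{size cap} $p>0$. The weighted vote against a label is
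\[
s(y):=\sum_{k=1}^Kw_k\phi_k(y).
\]
It takes finitely many values. Let $y_0$ minimize $s$, and define
\begin{equation}\label{eq:f}
\theta:=\min\Big\{s(y_0)+1,\ \min\{v:\mu(s\le v)\ge p\}\Big\},\qquad f:=(\theta-s)_+,
\end{equation}
with $\min\emptyset=\infty$. Then $0\le f\le1$ and $\mu(s<\theta)<p$, and $f$ is the inclusion function of the randomized vote $\{y:s(y)<\theta-U\}$. The randomized majority vote of COMA has this form with $\sum_kw_k=2$ and $\theta=1$.

The \emph{virtual label distribution} is
\begin{equation}\label{eq:Q}
Q:=\frac1p\,\mu|_{\{s<\theta\}}+\Big(1-\frac{\mu(s<\theta)}{p}\Big)Q_0 .
\end{equation}
If $\mu(s\le\theta)\ge p$, then $Q_0$ is the normalized restriction of $\mu$ to $\{s=\theta\}$. Otherwise $\theta=s(y_0)+1$, and $Q_0$ is the point mass at $y_0$.

\begin{lemma}\label{lem:round}
For every distribution $P$ and every inclusion function $g$,
\begin{align}
\err(f,P)-\err(f,Q)&\le\sum_{k=1}^Kw_k\big(e_k(P)-e_k(Q)\big),\label{eq:real}\\
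\ell(f)-\ell(g)&\le p\,\big(\err(g,Q)-\err(f,Q)\big).\label{eq:np}
\end{align}
In particular, $p\cdot\err(f,Q)\le D$.
\end{lemma}
\begin{proof}
We have $1-f\le1-\theta+s$ everywhere, with equality on $\{s\le\theta\}$, and $Q(s\le\theta)=1$. Integrating against $P$ and $Q$ and subtracting gives \eqref{eq:real}.

Inequality \eqref{eq:np} states that $\int(f-g)\,d(\mu-pQ)\le0$. If $\mu(s\le\theta)\ge p$, then $\mu-pQ$ is a nonnegative measure carried by $\{s\ge\theta\}$, where $f=0\le g$. Otherwise, $\mu-pQ$ equals $\mu|_{\{s\ge\theta\}}$ minus a positive multiple of the point mass at $y_0$, and $f(y_0)=1\ge g(y_0)$. The inequality holds in both cases. The last claim follows by taking $g\equiv1$.
\end{proof}

Inequality \eqref{eq:real} will control coverage and \eqref{eq:np} will control size. In each, the right side consists of terms of the form multiplier times (an unknown error minus a known virtual error). We can therefore use the same update for the weights and for the cap.

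\section{The LFV meta-algorithm}
\label{sec:lfv}
\subsection{A multiplicative update}
In the next lemma, $x$ is the known virtual error and $e$ is the unknown error. The update does not use $e$.

\begin{lemma}\label{lem:update}
Let $\eps\in(0,1/10]$, $H\ge1$, $\eta=\eps/H$ and $\delta>0$. Given $x^{(t)}\in[0,1]$ and $r^{(t)}\in[0,11/10]$, define
\[
z^{(1)}=\frac\delta2,\qquad z^{(t+1)}=z^{(t)}\Big[1+\eta\Big(x^{(t)}-\frac{r^{(t)}}{1-\eps}\Big)\Big]+\eta\delta .
\]
Then $z^{(t)}\ge\delta/2$ for all $t$, and the following hold.
\begin{enumerate}
\item[(i)] If $e\preceq_Hr$, there are numbers $\Phi^{(t)}\in[(1-\eps)z^{(t)}/\eta,\ z^{(t)}/\eta]$, $t\le T+1$, such that
\[
z^{(t)}\big(e^{(t)}-x^{(t)}\big)\le\Phi^{(t)}-\Phi^{(t+1)}+\delta\qquad\text{for all }t\le T.
\]
\item[(ii)] If $z^{(t)}\le M$ for all $t\le T+1$, then $x\preceq_{H'}(1+4\eps)r$, with $H'=(2H/\eps)\ln(2M/\delta)$.
\end{enumerate}
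\end{lemma}
\begin{proof}
We omit the index $t$ and use a prime for $t+1$. Put $b=r/(1-\eps)\le11/9$. The lower bound follows by induction from $z'\ge(1-2\eta)z+\eta\delta$.

For (i), let $Z$ be the backlog of $e$ over $r$. Since $z\le z'+\eta bz$ and $0\le Z'\le H$, we have $zZ'\le z'Z'+\eps bz$. By \eqref{eq:backlog} and the identity $r+\eps b=b$,
\[
ze\le zr+zZ'-zZ\le zb+z'Z'-zZ .
\]
The update gives $z(b-x)=(z-z')/\eta+\delta$. Hence the claim holds with $\Phi=z(1/\eta-Z)$. This lies in the stated range because $0\le Z\le\eps/\eta$.

For (ii), apply $\ln(1+u)\ge u-u^2$, valid for $u\ge-1/2$, to $u=\eta(x-b)$. As $\eta\le\eps$ and $(x-b)^2\le x+\frac{11}9b$, we get
\[
\frac1\eta\ln\frac{z'}z\ \ge\ (1-\eps)x-\Big(1+\frac{11}9\eps\Big)\frac r{1-\eps}.
\]
Over any window, the left side sums to at most $\eta^{-1}\ln(2M/\delta)$. It remains to divide by $1-\eps$ and to note that $(1+4\eps)(1-\eps)^2\ge1+2\eps-7\eps^2\ge1+\frac{11}9\eps$.
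\end{proof}

\subsection{Coverage and size of LFV}
Algorithm~\ref{alg} takes a target level $\beta\in(0,1/2]$, the slack $B\ge1$ of the models, the slack $S\ge1$ granted to competitors, an accuracy $\eps\in(0,1/10]$, and a size resolution $\sigma\in(0,D]$. It also takes the nominal level $\alpha\in(0,1/2]$ of the models, which only sets a small extra rate of decay for the weights. It does not use the horizon $T$. When the inputs are intervals, a round takes $O(K\ln K)$ operations, by sorting the endpoints and then the resulting cells.

\begin{algorithm}[ht]
\caption{Least favorable voting}
\label{alg}
\begin{algorithmic}[1]
\State $\eta\gets\eps/B$, \ $\gamma\gets\eps/S$, \ $\delta\gets\eps\beta/K$, \ $w_k^{(1)}\gets\delta/2$ for $k\in[K]$, \ $p^{(1)}\gets\sigma/2$
\For{rounds $t=1,2,\dots$}
\State Receive the sets; compute $f^{(t)}$ and $Q^{(t)}$ from $w^{(t)},p^{(t)}$ by \eqref{eq:f} and \eqref{eq:Q}
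\State Output $\{y:f^{(t)}(y)>U^{(t)}\}$, with a fresh uniform variable $U^{(t)}$
\State $\psi_k^{(t)}\gets\int\phi_k^{(t)}dQ^{(t)}$, \ $m^{(t)}\gets\err(f^{(t)},Q^{(t)})$
\State $w_k^{(t+1)}\gets w_k^{(t)}\big[1+\eta\big(\psi_k^{(t)}-(a_k^{(t)}+\eps\alpha)/(1-\eps)\big)\big]+\eta\delta$
\State $p^{(t+1)}\gets p^{(t)}\big[1+\gamma\big(m^{(t)}-\beta/(1-\eps)\big)\big]+\gamma\sigma$
\EndFor
\end{algorithmic}
\end{algorithm}

A model \emph{gains} weight when it misses the virtual label more often than its allowance permits. Such a model certifies that the real labels do not fill the region currently being covered, so listening to it makes the output smaller.

Write $L^{(T)}:=\sum_{t\le T}\ell(f^{(t)})$, and define
\[
\tilde a:=(1+4\eps)(a+\eps\alpha),\qquad
\tilde B:=\frac{2B}\eps\ln\frac{4K}{\eps^2\alpha\beta},\qquad
\tilde S:=\frac{4S}\eps\ln\frac{4D}{\beta\sigma}+\frac{2\beta B}{\alpha\eps^2}.
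\]

\begin{theorem}\label{th:main}
For every $T$ and every stream with $\Pc(a,B)\ne\emptyset$, and in particular under Assumption~\ref{ass}, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] For every $P\in\Pc(a,B)$, we have $\err(f,P)\preceq_{\tilde S}(1+5\eps)\beta$.
\item[(b)] The virtual scenario $Q=(Q^{(t)})$ belongs to $\Pc(\tilde a,\tilde B)$.
\item[(c)] Every rule $g$ with $\err(g,Q)\preceq_S\beta$ satisfies $L^{(T)}\le\sum_{t\le T}\ell(g^{(t)})+\sigma(T+S/\eps)$.
\end{enumerate}
Consequently,
\begin{equation}\label{eq:main}
L^{(T)}\le\OPT(\tilde a,\tilde B;\beta,S)+\sigma\Big(T+\frac S\eps\Big).
\end{equation}
\end{theorem}
\begin{proof}
\emph{The cap.} The sequence $p$ follows Lemma~\ref{lem:update} with $(x,r,H,\delta)$ equal to $(m,\beta,S,\sigma)$. For $g$ as in (c), inequality \eqref{eq:np} and part (i) of that lemma give
\[
\sum_{t\le T}\big(\ell(f^{(t)})-\ell(g^{(t)})\big)\le\sum_{t\le T}p^{(t)}\big(\err(g^{(t)},Q^{(t)})-m^{(t)}\big)\le\frac{p^{(1)}}\gamma+\sigma T.
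\]
Since $p^{(1)}/\gamma=\sigma S/(2\eps)$, this proves (c).

By Lemma~\ref{lem:round}, $p^{(t)}m^{(t)}\le D$. Hence $p^{(t+1)}\le(1-\gamma\beta)p^{(t)}+2\gamma D$, and $p^{(t)}\le2D/\beta$ by induction. Lemma~\ref{lem:update}(ii) now gives
\begin{equation}\label{eq:m}
m\preceq_{S_0}(1+4\eps)\beta,\qquad S_0:=\frac{2S}\eps\ln\frac{4D}{\beta\sigma}.
\end{equation}

\emph{The weights.} Fix $P\in\Pc(a,B)$. Each $w_k$ follows Lemma~\ref{lem:update} with $x=\psi_k$, $r=a_k+\eps\alpha$ and $H=B$. Apply part (i) with $e=e_k(P)+\eps\alpha$, and let $\Phi^{(t)}$ be the sum of the $K$ resulting potentials. Then
\begin{equation}\label{eq:range}
(1-\eps)\sum_kw_k^{(t)}\le\eta\Phi^{(t)}\le\sum_kw_k^{(t)} .
\end{equation}
Put $\kappa:=\eps\alpha\eta=\eps^2\alpha/B<1$. Using \eqref{eq:real}, then Lemma~\ref{lem:update}(i), then \eqref{eq:range},
\begin{align}
\err(f^{(t)},P^{(t)})-m^{(t)}
&\le\sum_kw_k^{(t)}\big(e_k^{(t)}(P)-\psi_k^{(t)}\big)\notag\\
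&\le\Phi^{(t)}-\Phi^{(t+1)}+K\delta-\eps\alpha\sum_kw_k^{(t)}\notag\\
&\le(1-\kappa)\Phi^{(t)}-\Phi^{(t+1)}+\eps\beta.\label{eq:key}
\end{align}
Miscoverage is nonnegative, so
\begin{equation}\label{eq:drift}
\Phi^{(t+1)}\le(1-\kappa)\Phi^{(t)}+m^{(t)}+\eps\beta .
\end{equation}
Initially, $\Phi^{(1)}\le K\delta/(2\eta)=\beta B/2\le\beta/\kappa$. As $m^{(t)}\le1$, induction gives $\Phi^{(t)}\le(1+\eps\beta)/\kappa$ for all $t\le T+1$. By \eqref{eq:range}, every weight is then at most $2/(\eps\alpha)$. Lemma~\ref{lem:update}(ii) yields $\psi_k\preceq_{\tilde B}\tilde a_k$, which is (b).

\emph{Coverage.} Let $Z\in[0,S_0]$ be the backlog of $m$ over $(1+4\eps)\beta$. By \eqref{eq:backlog} and \eqref{eq:drift},
\[
\Phi^{(t+1)}-Z^{(t+1)}\le(1-\kappa)\Phi^{(t)}-Z^{(t)}+(1+5\eps)\beta\le(1-\kappa)\big(\Phi^{(t)}-Z^{(t)}\big)+2\beta .
\]
By induction, $0\le\Phi^{(t)}\le S_0+2\beta/\kappa$. Summing \eqref{eq:key} over a window $I$ and using \eqref{eq:m},
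\[
\sum_{t\in I}\err(f^{(t)},P^{(t)})\le\sum_{t\in I}m^{(t)}+\Phi^{(\min I)}+\eps\beta|I|\le(1+5\eps)\beta|I|+2S_0+\frac{2\beta}\kappa .
\]
The last two terms sum to $\tilde S$, which proves (a).

Finally, by (b), every rule in the infimum defining $\OPT(\tilde a,\tilde B;\beta,S)$ satisfies the hypothesis of (c). This gives \eqref{eq:main}.
\end{proof}

\begin{remark}
Suppose that the labels are drawn independently from the $Q^{(t)}$. A method that sees the whole stream, all past labels and the distributions $Q^{(t)}$ still outputs a set that is independent of the current label. It is therefore described by inclusion functions, and (c) applies to it. In this sense $Q$ is least favorable.
\end{remark}

\begin{remark}
Part (a) bounds miscoverage averaged over the variables $U^{(t)}$. If $U^{(t)}$ is independent of $y^{(t)}$ given the past and the current sets, the realized errors minus $1-f^{(t)}(y^{(t)})$ are martingale differences. By the Azuma--Hoeffding inequality, the realized number of errors is at most $(1+5\eps)\beta T+\tilde S+\sqrt{(T/2)\ln(1/\zeta)}$ with probability $1-\zeta$.
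\end{remark}

\begin{remark}
Little changes if competitors need only be valid for nonrandom label sequences. Draw the labels independently from $Q$. By (b) and the Chernoff bound of Section~\ref{sec:setup}, they form a scenario in $\Pc((1+\eps)\tilde a,\ 2\tilde B+\eps^{-1}\ln(KT^2))$ with probability at least $1-1/T$. A rule that has level $\beta$ and slack $S-1$ on all such sequences therefore satisfies the hypothesis of (c).
\end{remark}

\section{LFV under distribution shift}
\label{sec:shift}
\subsection{Decentralized LFV}
Let $a\equiv\alpha$, as when each model runs adaptive conformal inference. The aggregator then uses only the sets, and $\tilde a\le(1+6\eps)\alpha$. We spell out \eqref{eq:main} for some familiar competitors.

\begin{corollary}\label{cor}
Let $c\ge1$, and run LFV with $\beta=(1+7\eps)c\alpha\le1/2$ and $S=2c\tilde B$. Under Assumption~\ref{ass}, $\err(f,P)\preceq_{\tilde S}(1+16\eps)c\alpha$ for all $P\in\Pc(\alpha,B)$. Moreover, let $\pi^{(t)}$ be any probability vectors on $[K]$ whose changes are at least $\tilde B/(\eps\alpha)$ rounds apart. Then
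\[
L^{(T)}-\sigma\Big(T+\frac S\eps\Big)\le\sum_{t=1}^T\int\Big(1-c\sum_k\pi_k^{(t)}\phi_k^{(t)}\Big)_+d\mu\le\sum_{t=1}^T\sum_k\pi_k^{(t)}\mu(\setc_k^{(t)}).
\]
\end{corollary}
\begin{proof}
Coverage follows from $(1+5\eps)(1+7\eps)\le1+16\eps$. Let $g^{(t)}$ be the integrand above, and let $P\in\Pc(\tilde a,\tilde B)$. Then $\err(g^{(t)},P^{(t)})\le c\sum_k\pi_k^{(t)}e_k^{(t)}(P)$. A window $I$ splits into at most $\eps\alpha|I|/\tilde B+2$ windows on which $\pi$ is constant. So the miscoverage of $g$ on $I$ totals at most
\[
c\big[(1+6\eps)\alpha|I|+\eps\alpha|I|+2\tilde B\big]=\beta|I|+S,
\]
and \eqref{eq:main} applies. The second inequality follows from $g^{(t)}\le1-\sum_k\pi_k^{(t)}\phi_k^{(t)}$.
\end{proof}

The case $c=1$ includes the best model and every slowly changing sequence of models. The case $c=2$ gives the randomized majority vote with the best slowly changing weights in hindsight. The case $c=K$, with uniform weights, gives the Bonferroni intersection. With the other parameters fixed, the choice $\eps=T^{-1/3}$ and $\sigma=1/T$ gives average miscoverage $c\alpha+O(T^{-1/3}\ln^2T)$ and a \emph{total} excess size of $O(1)$.

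\begin{remark}
The gain over the best model can be exponential. Let $\Y=[0,1]^K$. In every round, let $\setc_1=\{y_1\le1/32\}$ and $\setc_k=\{y_k\le1/16\}$ for $k\ge2$. Every selection rule has size at least $1/32$. The regret bound of AdaHedge \citep{derooij2014} forces the average weight that COMA gives to the first model to tend to one. Its average expected size is thus at least $1/32-o(1)$. In contrast, the labels lying in more than half of the sets have measure at most $2^K16^{-K/2}=2^{-K}$. With $c=2$ and $\sigma=2^{-K}$, LFV has average expected size at most $2^{1-K}+o(1)$, with $\tilde S=O(K\ln K)$ for fixed $\alpha,\eps,B$. Adding many copies of the first model would ruin the unweighted vote, but would not change this size bound.
\end{remark}

\begin{remark}
With possibly delayed labels, as in the third setting of Section~\ref{sec:setup}, coverage holds for arbitrary models. Suppose that the models used by $\pi$ happen to satisfy $\phi_k(y)\preceq_{B_0}\alpha$ on the realized labels. Every $P\in\Pc(\tilde a,\tilde B)$ then has $e_k(P)\preceq_{\tilde B+2B_0}(1+6\eps)\alpha$ for these models. The size bound of Corollary~\ref{cor} therefore holds with $\tilde B+2B_0$ in place of $\tilde B$, whatever the other models do.
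\end{remark}

\subsection{LFV without randomization}
A deterministic output is needed, for instance, if the label can react to the published set. Let $u,v>1$ satisfy $1/u+1/v=1$, and output $\{f^{(t)}>1/v\}$. As in \citet[Theorems 2.4 and 2.8]{gasparin2024b}, Markov's inequality gives
\[
\ind\{f^{(t)}(y)\le1/v\}\le u\,(1-f^{(t)}(y)),\qquad \mu(f^{(t)}>1/v)\le v\,\ell(f^{(t)}).
\]
So Theorem~\ref{th:main} holds for this output, with its miscoverage bound multiplied by $u$ and its size bound by $v$. For $u=v=2$ these are the two constants of COMA, now relative to every valid rule and without a correlation assumption. The next result shows that this curve cannot be improved uniformly in $K$ and $\alpha$, even relative to the best model.

\begin{proposition}\label{prop:det}
Let $u,v\ge1$ satisfy $1/u+1/v>1$. There is a $K$ such that the following holds for all small enough $\alpha$. For every deterministic aggregator, even one that sees past labels, there is an infinite sequence of intervals and labels in $[0,1]$ satisfying Assumption~\ref{ass} with $a\equiv\alpha$ and $B=3$, on which it does not achieve both at most $u\alpha T+o(T)$ errors and total size at most $v\min_k\sum_{t\le T}\mu(\setc_k^{(t)})+o(T)$.
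\end{proposition}
\begin{proof}
Choose integers $1\le j<K$ with $1-1/u<j/K<1/v$, and split time into blocks of length $h=\lceil(K-j)/(K\alpha)\rceil$. At any time, $j$ cyclically consecutive models are \emph{active}. From the start of each block, the active models report $[0,1]$ and the others report $\{0\}$. As long as the output contains $(0,1]$, the label is $0$. At the first round in which it does not, the label is an omitted point of $(0,1]$. We call this a forced error. The active indices then advance by $j$. For the rest of the block, all models report $\{0\}$ and the label is $0$.

Models err only at forced errors. Among $r$ consecutive forced errors, each model is active at least $\lfloor rj/K\rfloor$ times, so it errs at most $r(K-j)/K+1$ times. A window $I$ has $r\le|I|/h+2$. Each model thus errs at most $\alpha|I|+3$ times in $I$.

Let $T$ be a multiple of $h$, and let $M$ count the forced errors. Let $N$ count the rounds in which the active models report $[0,1]$ and no error is forced. Then $N\ge T-hM$. The aggregator has total size at least $N$, while the average model has total size $(j/K)(N+M)$. If $M\le u\alpha T+o(T)$, the aggregator exceeds $v$ times the best model by at least
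\[
(1-vj/K)N-M\ge\big[(1-vj/K)(1-u\alpha h)-u\alpha\big]T-o(T).
\]
As $\alpha\to0$, we have $u\alpha h\to u(K-j)/K<1$, so the bracket is positive for small $\alpha$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}
Theorem~\ref{th:main} relaxes the slack twice. Competitors must tolerate input slack $\tilde B$ instead of $B$, and LFV has output slack $\tilde S$ instead of $S$. We show that both relaxations are necessary. In this section an \emph{online aggregator} is any method whose inclusion function $f^{(t)}$ depends only on the part of the stream revealed so far and, possibly, on $T$. We again write $L^{(T)}=\sum_t\ell(f^{(t)})$.

\subsection{The input slack}
The first result shows that $\tilde B$ must be at least of order $B\eps^{-1}\ln K$. It uses the setting of Corollary~\ref{cor} with $c=1$. The idea is to hide a correction for the next block's errors in the labels of the current block, which the aggregator does not see.

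\begin{theorem}\label{th:low1}
Let $\eps\le1/100$, $\alpha\le1/4$, $B\ge1$, $K\ge2$, $\beta=(1+7\eps)\alpha$, $\Y=[-2,2]$ and $a\equiv\alpha$. Let
\[
0\le B'\le\frac{B\lfloor\log_2K\rfloor}{15000\,\eps}.
\]
For arbitrarily large $T$, the following holds. If an online aggregator satisfies $\sum_t\err(f^{(t)},P^{(t)})\le(1+5\eps)\beta T+W$ for all streams and all $P\in\Pc(\alpha,B)$, then on some stream of intervals with $\Pc(\alpha,B)\ne\emptyset$,
\[
L^{(T)}\ge\OPT\big((1+6\eps)\alpha,B';\beta,2B'\big)+\eps T-W/\alpha .
\]
\end{theorem}
\begin{proof}
Put $d=\lfloor\log_2K\rfloor$, $n=\lfloor(84\eps)^{-2}\rfloor\ge1$ and $h=\lfloor B/\alpha\rfloor$. A block has $h$ rounds, a stage has $n+1$ blocks numbered $0,\dots,n$, and a phase has $d$ stages. The phase length $N$ satisfies
\[
N=d(n+1)h\ge\frac{dB}{14112\,\eps^2\alpha}\ge\frac{B'}{\eps\alpha}.
\]
Let $T$ be any multiple of $N$. Index the models by $k\in\{-1,1\}^d$, adding duplicates if $K>2^d$.

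For each stage, draw fresh independent uniform signs $\xi_1,\dots,\xi_n$, and put $\xi_0=\xi_{n+1}=0$. In block $j$ of the $i$-th stage of a phase, model $k$ reports the closed interval with endpoints $0$ and $k_i+\xi_j/2$. Its length is $1+k_i\xi_j/2$. The union $A_j$ of these intervals has length $2$ and contains $[-1/2,1/2]$.

In this block, let $P^{(t)}$ have an atom of mass $1-2\alpha$ at $0$, together with the density
\[
\alpha\big(\ind_{A_j}-\xi_{j+1}\ind_{(0,1/2]}+\xi_{j+1}\ind_{[-1/2,0)}\big).
\]
Then $e_k^{(t)}(P)=\alpha+\alpha k_i(\xi_{j+1}-\xi_j)/2$. The running sum of $e_k(P)-\alpha$ equals $\alpha hk_i\xi_{j+1}/2$ at the end of block $j$, and so vanishes at the end of each stage. It always lies in $[-B/2,B/2]$. Hence $P\in\Pc(\alpha,B)$ for every choice of signs.

In block $j$, the variable $\xi_{j+1}$ has mean zero and is independent of $(f^{(t)},A_j)$. Therefore
\[
\Ev\,\err(f^{(t)},P^{(t)})\ge\alpha\,\Ev\int_{A_j}(1-f^{(t)})\,d\mu\ge\alpha\big(2-\Ev\,\ell(f^{(t)})\big).
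\]
Since $(1+5\eps)\beta\le(1+13\eps)\alpha$, summing over $t$ gives $\Ev L^{(T)}\ge(1-13\eps)T-W/\alpha$.

Now consider the rule that follows, in each phase, the model with the smallest total length in that phase. A window $I$ meets at most $|I|/N+2$ phases. In any scenario of $\Pc((1+6\eps)\alpha,B')$, the miscoverage of this rule on $I$ thus totals at most $(1+6\eps)\alpha|I|+B'(|I|/N+2)\le\beta|I|+2B'$. So the rule is valid. It takes each $k_i$ opposite in sign to the sum of the $\xi_j$ in stage $i$. By the inequality $\Ev|\xi_1+\dots+\xi_n|\ge\sqrt{n/2}$ \citep{szarek1976}, its expected length per round is at most
\[
1-\frac{\sqrt{n/2}}{2(n+1)}\le1-\frac1{6\sqrt n}\le1-14\eps .
\]
The claimed inequality therefore holds in expectation, and hence for some choice of signs.
\end{proof}

\subsection{The output slack}
The second result concerns the decision to spend errors now or to save them for later \citep{immorlica2022}. Like \citet{braverman2025}, we let the value of an error follow a martingale. We take a multiplicative martingale in order to obtain the logarithm.

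\begin{theorem}\label{th:low2}
Let $\eps\le1/4000$, $\beta\le1/2$, $S\ge1$ and $R:=\eps\beta D/(8\sigma)\ge e$. Let $\Y=[0,D]$, $K=1$ and $a\equiv0$. Suppose that, for all $T$ and all streams of nonempty intervals, an online aggregator satisfies $\err(f,P)\preceq_W(1+5\eps)\beta$ for every $P\in\Pc(0,0)$, and
\[
L^{(T)}\le\OPT(2\eps\beta,S/2;\beta,S)+\sigma(T+S/\eps).
\]
Then $W\ge S\ln R/(25600\,\eps)$.
\end{theorem}
\begin{proof}
Put $q_0=2\sigma/(\eps\beta)=D/(4R)$, $\rho=40\eps$, $h=\lfloor S/(2\beta)\rfloor$, $J=\lfloor\rho^{-2}\ln R\rfloor$ and $T=hJ$. Then
\begin{equation}\label{eq:T}
T\ge\frac S{4\beta}\cdot\frac{\ln R}{3200\,\eps^2}\ge\frac S{2\eps}.
\end{equation}
Draw independent uniform signs $\xi_1,\dots,\xi_{J+1}$. Let $q_j=q_{j-1}(1+\rho\xi_j)$ if $q_{j-1}\le D/2$, and $q_j=q_{j-1}$ otherwise. This is a martingale in $(0,D]$. For $j\le J$, it satisfies $\Ev q_j^2\le q_0^2(1+\rho^2)^J\le q_0D/4$. In the $j$-th block of $h$ rounds, the model reports $[0,q_j]$.

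Take $P^{(t)}$ uniform on $[0,q_j]$. Then $P\in\Pc(0,0)$ and $\ell(f^{(t)})\ge q_j(1-\err(f^{(t)},P^{(t)}))$. Let $Z_j\in[0,W]$ be the backlog of $\err(f,P)$ over $(1+5\eps)\beta$ after block $j$, with $Z_0=0$. It depends only on $\xi_1,\dots,\xi_j$, so the martingale property gives
\[
\Ev\sum_{j=1}^Jq_j(Z_j-Z_{j-1})=\Ev[q_JZ_J]\le q_0W.
\]
With \eqref{eq:backlog}, this yields $\Ev L^{(T)}\ge q_0T(1-(1+5\eps)\beta)-q_0W$.

Put $\beta_0=(1-2\eps)\beta$. In block $j$, let the competitor use $g^{(t)}=(1-x_j)\ind_{[0,q_j]}$, where
\[
x_j=\beta_0\Big(1+\frac{\xi_j-\xi_{j+1}}2\Big)\in[0,1].
\]
Viewed as a sequence over rounds, $x-\beta_0$ has running sum $h\beta_0(\xi_1-\xi_{j+1})/2$ after block $j$. This sum stays in an interval of length $h\beta_0\le S/2$, so $x\preceq_{S/2}\beta_0$. In any scenario $P'$ we have $\err(g,P')\le x+e_1(P')$. Hence $g$ is valid for $\OPT(2\eps\beta,S/2;\beta,S)$. Next, $\Ev[q_j\xi_{j+1}]=0$ and
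\[
\Ev[q_j\xi_j]=\rho\,\Ev\big[q_{j-1}\ind\{q_{j-1}\le D/2\}\big]\ge\rho\Big(q_0-\frac2D\Ev q_{j-1}^2\Big)\ge\frac{\rho q_0}2 .
\]
Thus $\Ev[q_jx_j]\ge(1-2\eps)(1+10\eps)\beta q_0\ge(1+7\eps)\beta q_0$, and the expected total size of $g$ is at most $q_0T(1-(1+7\eps)\beta)$.

Combining the two estimates with the hypothesis and \eqref{eq:T},
\[
q_0(2\eps\beta T-W)\le\sigma(T+S/\eps)\le3\sigma T=\tfrac32q_0\eps\beta T .
\]
So $W\ge\eps\beta T/2$, and \eqref{eq:T} completes the proof.
\end{proof}

When $\alpha\le\beta$ and $S\ge2\tilde B$, the size hypothesis of Theorem~\ref{th:low2} is implied by \eqref{eq:main}. The first term of $\tilde S$ is therefore necessary, up to a constant and the argument of the logarithm. It dominates the second term whenever $S\ge\beta B/(\alpha\eps)$, as is the case in Corollary~\ref{cor}.

\section{Conclusion}
\label{sec:conclusion}
When the error rates of the models are the only information about the labels, weighted voting is enough. One online vote matches every valid way of merging the sets, on every stream, and the extra slack it needs is unavoidable.

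Three limitations remain. First, coverage is averaged over time windows, and a method that minimizes average size may output an empty set in a round where all inputs are large. Second, optimality is relative to the error rates. An aggregator that learns from labels how the errors of different models depend on each other can do better on particular data. Third, our two lower bounds treat the two slack factors separately. They do not show that the $T^{-1/3}$ coverage rate mentioned after Corollary~\ref{cor} is optimal for the narrower class of competitors considered there.

\end{document}
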